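# The Minimax Slope Rate in Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the slopes of a panel quantile regression can be estimated when the interactive fixed effects may be of any strength. Existing bounds are of order $(N\wedge T)^{-1/2}$ at best. If the conditional densities are Hölder of order $s$, we show that a one-step correction of the nuclear norm estimator attains $(N\wedge T)^{-\gamma(s)}$, where $\gamma(s)=\min\{(1+s)/2,\,(4s+1)/(4s+2)\}$. The bound is uniform in the quantile level and has no logarithmic factor. For densities with a bounded derivative, the exponent rises from $1/2$ to $5/6$. A matching lower bound shows that the rate is minimax for every $s\ge0$ when $N$ and $T$ are of the same order. In contrast with mean regression, no estimator is uniformly $\sqrt{NT}$-consistent.

Keywords: Quantile regression, interactive fixed effects, weak factors, debiasing, minimax rate.

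## 1 Introduction

Quantile regression with interactive fixed effects lets common shocks act differently on different units and on different parts of the outcome distribution. Feng (2019) estimates this model by nuclear norm regularization. His Theorem 1 bounds the errors in both the slopes and the common component by a multiple of $\sqrt{\log(NT)/(N\wedge T)}$, uniformly in the quantile level and without a condition on factor strength. This is nearly optimal for the common component. For the slopes, he conjectures that a further estimation step yields the optimal rate and asymptotic normality.

This paper finds the optimal slope rate in that setting. Let $s$ be the Hölder smoothness of the conditional densities, and put

$$
\gamma(s)=\begin{cases}(1+s)/2,&0\le s\le 1/2,\\[2pt] (4s+1)/(4s+2),&s\ge 1/2.\end{cases}\tag{1.1}
$$

We construct an estimator with uniform error $(N\wedge T)^{-\gamma(s)}$, and we prove that no estimator improves on $(NT)^{-\gamma(s)/2}$. The two bounds agree when $N\asymp T$. Feng's density condition corresponds to $s=1$, where the minimax rate is $N^{-5/6}$. This is polynomially faster than the existing bound and polynomially slower than the parametric rate $N^{-1}$.

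To see the difficulty, let $\Delta_L$ be the error of a preliminary estimate of the common component. In mean regression, correcting the slope with weights $W_{it}$ leaves the bias $(NT)^{-1}\sum W_{it}\Delta_{L,it}$, which is small if $W$ has small operator norm. In quantile regression the bias is approximately $(NT)^{-1}\sum W_{it}f_{it}\Delta_{L,it}$, where $f_{it}$ is the conditional density at the quantile. Entrywise multiplication by $f_{it}$ can destroy the operator norm bound. We cannot simply divide by $f_{it}$, because each density generates only one observation.

Our solution is to visit the observations one at a time and decide, before looking at each outcome, whether to keep it. The decisions make the retained densities look constant when tested against matrices of small nuclear norm. No individual density is estimated consistently.

The closest work on quantile panels is Feng (2019, 2021) and Belloni et al. (2023), whose slope bounds are no smaller than $(N\wedge T)^{-1/2}$. We know of no faster rate in this model that allows factors of arbitrary strength. The distribution theory of Ando and Bai (2020) and Wang, Su and Zhang (2022) assumes strong factors, as does that of Zeleneev and Zhang (2026) for smooth likelihoods. Arellano, Higgins and Weidner (2026) and Chiang et al. (2026) obtain parametric rates with additive effects, whose directions are known.

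A second related literature treats mean regression with weak factors. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) show that the parametric rate is attainable there when $N\asymp T$. We take from the latter the idea of pairing a nuclear norm error bound with weights of small operator norm. Our lower bound shows that their rate does not carry over to quantiles.

Several other ideas are borrowed. Predictable debiasing weights appear in Deshpande et al. (2018), and sequential thinning in Dwivedi et al. (2019). Our selection rule combines the approachability principle of Blackwell (1956) with the random playout of Cesa-Bianchi and Shamir (2011) and Rakhlin, Shamir and Sridharan (2012). The lower bound perturbs two nuisance components with common random signs, in the spirit of Robins et al. (2009).

Section 2 describes the model and the estimator, and Section 3 constructs the weights. Section 4 states the two bounds, and Section 5 lists what remains open. The proofs are in Appendices A to C.

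### Notation

Write $n=NT$, $m=N\wedge T$ and $M=N\vee T$, so that $n=mM$. A cell $(i,t)$ is often denoted by a single index $k$. The norms $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the operator, nuclear and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The entrywise product is $\circ$ and the Frobenius inner product is $\langle\cdot,\cdot\rangle$. We put $X\cdot b=\sum_jX_jb_j$ and $\mathcal H(Z)=\sum_k(Z_k^2\wedge|Z_k|)$.

## 2 The Model and the Estimator

All statements are conditional on the regressors and the fixed effects. Let $\mathcal U\subset(0,1)$ be a compact interval, possibly a single point. Let $q(u)$ be the $N\times T$ matrix of $u$-quantiles of the outcomes $Y_{it}$. The model is

$$
q(u)=X\cdot\beta_0(u)+L_0(u),\qquad u\in\mathcal U,\tag{2.1}
$$

with a fixed number $p$ of regressor matrices $X_1,\dots,X_p$. The random coefficient model of Feng (2019) is the case in which (2.1) holds at every $u\in(0,1)$.

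**Assumption 1** (Sampling and Magnitude). *The $Y_{it}$ are independent. For all $u\in\mathcal U$, $\operatorname{rank}L_0(u)\le\bar r$ and $\|L_0(u)\|_\infty\le\alpha$, where $\alpha,\bar r\ge1$.*

**Assumption 2** (Conditional Density). *$Y_{it}$ has a density $f_{it}\le\bar f$, where $\bar f\ge1$. For some $\delta>0$, $f_{it}(y)\ge\underline f>0$ whenever $|y-q_{it}(u)|\le\delta$ and $u\in\mathcal U$. If $s>0$, the derivatives of $f_{it}$ up to order $\underline s=\lceil s\rceil-1$ are bounded by $\bar f$, and*
$$|f_{it}^{(\underline s)}(y)-f_{it}^{(\underline s)}(y')|\le\bar f|y-y'|^{s-\underline s}.$$

**Assumption 3** (Identification). *$\|X_j\|_F\le K\sqrt n$ for all $j$, and there exist matrices $W_1,\dots,W_p$ with*

$$
\langle W_j,X_l\rangle=n\mathbb 1\{j=l\},\qquad\|W_j\|_\infty\le K,\qquad\|W_j\|\le K\sqrt M.\tag{2.2}
$$

The quantities $\alpha$ and $\bar r$ may grow with the sample, and we write $\kappa=\alpha\bar r$. The densities may differ arbitrarily across cells.

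Feng (2019) assumes that the density is bounded below at the quantile and has a bounded derivative. This implies Assumption 2 with $s=1$. His smoothness condition in $u$ is not needed.

Assumption 3 replaces his identification condition and is not a consequence of it. It requires high-rank variation in the regressors, as in Armstrong, Weidner and Zeleneev (2022). An intercept or any other low-rank regressor is therefore treated as part of $L_0(u)$.

**Example 1** (Regressors with Idiosyncratic Variation). Let $X_{it}=\Pi_{it}+e_{it}$, where $\Pi$ is any fixed array with $\sum\|\Pi_{it}\|_F^2=O(n)$. The array may depend on the fixed effects. Let the $e_{it}$ be i.i.d. and centered, with finite nonsingular covariance matrix. Then Assumption 3 holds for a fixed $K$ with probability tending to one.

To check this, choose $R$ so that $\Sigma=\mathbb E[ee'\mathbb 1\{\|e\|_F\le R\}]$ is nonsingular. Let $w_{it}$ be the centered version of $e_{it}\mathbb 1\{\|e_{it}\|_F\le R\}$. Then $\hat\Sigma=n^{-1}\sum w_{it}X_{it}'\to\Sigma$ in probability. The vectors $W_{it}=\hat\Sigma^{-1}w_{it}$ satisfy (2.2), because a matrix of independent, centered, bounded entries has operator norm $O(\sqrt M)$ with probability tending to one (Tao, 2012, Corollary 2.3.5). The example covers Feng's i.i.d. regressors when their covariance matrix is nonsingular, and also the regressors in his simulations.

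The constraints (2.2) are convex and involve only $X$. Fix any solution. Draw independent Bernoulli$(1/2)$ variables $D_k$, independently of the data, and let $\mathcal I=\{k:D_k=0\}$. The estimator has two steps.

**Step 1.** With $\rho_u(v)=v(u-\mathbb 1\{v\le0\})$, apply Feng's estimator to the cells outside $\mathcal I$:

$$
(\hat\beta(u),\hat L(u))\in\arg\min_{\beta\in\mathbb R^p,\ \|L\|_\infty\le\alpha}\ \sum_kD_k\,\rho_u\big(Y_k-(X\cdot\beta)_k-L_k\big)+\lambda\sqrt M\|L\|_*.\tag{2.3}
$$

Here $\lambda$ is any constant above a threshold that depends only on $p$ and $K$. Put $\hat q=X\cdot\hat\beta(u)+\hat L(u)$.

**Step 2.** For $s>0$, use the weights $\omega_k\in\{0,2/\underline f\}$ of Section 3 and set

$$
\tilde\beta_j(u)=\hat\beta_j(u)+\frac2n\sum_{k\in\mathcal I}W_{j,k}\,\omega_k\big(u-\mathbb 1\{Y_k\le\hat q_k\}\big).\tag{2.4}
$$

For $s=0$, set $\tilde\beta=\hat\beta$.

We carry out both steps on a grid in $\mathcal U$ with at most $m+1$ points and mesh at most $1/m$. At any other $u$ we report the estimates from the nearest grid point. The procedure does not use $\bar r$.

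## 3 The Restricted Set and the Weights

Fix $u$ and suppress it. Let $\hat\Delta_\beta=\hat\beta-\beta_0$, $\hat\Delta_L=\hat L-L_0$ and $\hat\Delta=\hat q-q$. Except in the lower bound, positive constants $c,c_*,C$ depend only on $p,s,K,\underline f,\bar f,\delta,\lambda$ and the kernel introduced below.

**Lemma 1.** *Let Assumptions 1–3 hold with $\kappa\le c_*m$. With probability at least $1-e^{-M}$,*

$$
\mathcal H(\hat\Delta)\le C\kappa M,\quad\|\hat\Delta_L\|_*\le C\kappa\sqrt M,\quad\|\hat\Delta_\beta\|_F\le C\sqrt{\kappa/m},\quad\|\hat\Delta_L\|_F^2\le C\alpha\kappa M.
$$

The proof, in Appendix A, is a localization argument of the kind used for Lipschitz losses by Elsener and van de Geer (2018) and Alquier, Cottet and Lecué (2019).

Let $\bar X_j$ be $X_j$ with its entries of magnitude above $\sqrt m$ set to zero. Define the restricted set

$$
\mathcal R=\big\{\bar X\cdot b+L:\ \|b\|_1\le m^{-1/2},\ \|L\|_*\le\sqrt M,\ \|L\|_\infty\le1\big\}.
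$$

This set involves no unknown parameter. Every $B\in\mathcal R$ has $\|B\|_\infty\le2$ and $\|B\|_F\le(K+1)\sqrt M$. On the event of Lemma 1,

$$
\bar\Delta:=\bar X\cdot\hat\Delta_\beta+\hat\Delta_L\in C\kappa\,\mathcal R.\tag{3.1}
$$

We measure imbalance by the seminorm

$$
\Gamma(Z)=\max_{j\le p}\ \sup_{B\in\mathcal R}\ \langle Z,W_j\circ B\rangle.
$$

Let $s>0$. Take a bounded kernel $\mathcal K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\underline s$. Put

$$
h=m^{-1/(2s+1)},\qquad\hat f_k=h^{-1}\mathcal K\big((Y_k-\hat q_k)/h\big),\qquad g_k=\omega_k\hat f_k-1.
$$

Number the cells of $\mathcal I$ as $1,\dots,n'$ in lexicographic order, and identify vectors in $\mathbb R^{n'}$ with matrices that vanish outside $\mathcal I$. The aim is to make $\Gamma(g)$ small while choosing each $\omega_k$ without using $Y_k$.

Set

$$
A=1+4\bar f\|\mathcal K\|_\infty/\underline f,\qquad\nu=A/h,\qquad\eta=h/\sqrt M.
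$$

Let $\xi_1,\dots,\xi_{n'}$ be independent artificial variables, equal to $\pm\nu$ with probability $h/2$ each and to zero otherwise. Once $g_1,\dots,g_{k-1}$ are known, define

$$
Z_k(x,\xi)=\exp\big\{\eta\,\Gamma(g_1,\dots,g_{k-1},x,\xi_{k+1},\dots,\xi_{n'})\big\}.
$$

Let $\hat d_k$ be the average of $Z_k(\nu,\xi)-Z_k(-\nu,\xi)$ over $m^2$ fresh independent draws of $\xi$. The selection rule is

$$
\omega_k=(2/\underline f)\,\mathbb 1\{\hat d_k<0\}.\tag{3.2}
$$

Thus a cell is kept when a positive entry in that position would reduce the simulated final imbalance. Each evaluation of $\Gamma$ consists of $p$ semidefinite programs, so the whole estimator requires polynomially many convex programs.

Let $\mathcal G$ be the $\sigma$-field generated by $D$ and the outcomes used in Step 1. For $k\in\mathcal I$ put $\mu_k=\mathbb E[\hat f_k\mid\mathcal G]$. Let $n_0$ be the number of these cells with $\mu_k<\underline f/2$.

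**Lemma 2** (Balancing). *Let Assumptions 1–3 hold with $s>0$. Conditionally on $\mathcal G$, with probability at least $1-Ce^{-\sqrt{Mh}}$,*

$$
\Gamma(g)\le C\big(M/\sqrt h+n_0\big).
$$

The proof is in Appendix A. The first term is the order of the bound for independent centered entries of variance $1/h$. In this sense the rule does as well as weighting by the unknown $1/\mu_k$.

## 4 The Main Results

**Theorem 1** (Upper Bound). *Let Assumptions 1–3 hold with $\alpha\bar r\le c_*(N\wedge T)$. With probability at least $1-C/(N\wedge T)$,*

$$
\sup_{u\in\mathcal U}\|\tilde\beta(u)-\beta_0(u)\|_F\le C\left(\frac{\alpha\bar r}{(N\wedge T)^{\gamma(s)}}+\frac{(\alpha\bar r)^2}{N\wedge T}\right)\tag{4.1}
$$

*and*

$$
\sup_{u\in\mathcal U}\frac1{NT}\|\hat L(u)-L_0(u)\|_F^2\le\frac{C\alpha^2\bar r}{N\wedge T}.\tag{4.2}
$$

The proof is in Appendix B.

For fixed $p$ and $\bar r$, Theorem 1 of Feng (2019) bounds the squared slope error by $C\alpha^4\log(NT)/(N\wedge T)$. Under the same density condition, (4.1) bounds it by $C\alpha^4/(N\wedge T)^{5/3}$. Inequality (4.2) is a by-product that removes a factor $\alpha^2\log(NT)$ from his bound for the common component.

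**Theorem 2** (Lower Bound). *Fix $s\ge0$, $\mathcal U$ and $u_0\in\mathcal U$. There are positive constants $\alpha,\underline f,\bar f,\delta,c$, depending only on these, with the following property. For all sufficiently large $NT$, every design with $X_1\in\{-1,1\}^{N\times T}$, and every possibly randomized estimator $\check\beta_1$,*

$$
\sup\ \mathbb P\Big(|\check\beta_1-\beta_{0,1}(u_0)|\ge c\,(NT)^{-\gamma(s)/2}\Big)\ge\frac25.
$$

*The supremum is over models that satisfy Assumptions 1 and 2 and in which (2.1) holds at every $u\in(0,1)$ with $\operatorname{rank}L_0(u)\le2$.*

The proof is in Appendix C. By Example 1, there are sign designs that satisfy Assumption 3. The two theorems therefore combine as follows.

**Corollary 1.** *Let $N\asymp T$. Fix $\bar r\ge2$, sufficiently large $\alpha,\bar f,K$, and sufficiently small $\underline f,\delta$. Under Assumptions 1–3, the minimax rate in probability for the slopes is $N^{-\gamma(s)}$, both at a single quantile level and uniformly over $\mathcal U$.*

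Since $\gamma(s)<1$, Theorem 2 rules out uniform $\sqrt{NT}$-consistency at every finite smoothness and for every panel shape. At $s=0$ it shows that the exponent $1/2$ in Feng (2021), where the density is only assumed to be bounded below near the quantile, cannot be raised.

The lower bound also holds within the assumptions of Feng (2019). Take $s=1$, $p=1$ and i.i.d. uniform signs $X_{it}$. The testing bound in Appendix C holds for each realization of $X$, and hence on average. The models constructed there satisfy his Assumptions 1–4. The projection of $X$ on the tangent space of a matrix of rank at most two has expected squared norm at most $2(N+T)$, so his Assumption 5 holds once $m\ge C\log n$. A post-regularization estimator can therefore be uniformly $\sqrt{NT}$-consistent only under further restrictions, such as strong factors.

The two regimes in (1.1) have different causes. In both, a rank-one location shift of entrywise size $\tau\asymp(NT)^{-1/4}$ cannot be reliably detected.

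- For $s\ge1/2$, the same factor can also change the density by $h^s$ on a window of width $h$, where $h^{2s+1}=\tau^2$. The two changes together move the slope by a multiple of $\tau h^s$.
- For $s<1/2$, a density that oscillates on the scale $\tau$ does more damage. It moves the slope by a multiple of $\tau^{1+s}$.

## 5 Concluding Remarks

When $N\asymp T$ and the factors may be weak, the best slope rate in panel quantile regression is determined by the smoothness of the conditional density. It equals $N^{-1/2}$ without smoothness and $N^{-5/6}$ with a bounded derivative, and it approaches the parametric rate only as $s\to\infty$.

Three questions remain. Both bounds hold for unbalanced panels, but they match only when $N\asymp T$, and we do not claim that the dependence on $\alpha$ and $\bar r$ is optimal. The estimator uses $s$, $\alpha$, $K$ and the density bounds, so adaptation is open. Finally, although the weights are computable in polynomial time, they are expensive, and a cheaper rule would be needed for large applications.

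## Appendix A Proofs of Lemmas 1 and 2

We use three published inequalities.

**(P1)** (Wainwright, 2019, Theorem 3.26.) Let $Z=\sup_\theta\sum_kz_{k,\theta}(V_k)$ with independent $V_k$, where $z_{k,\theta}$ takes values in an interval of length $l_{k,\theta}$. With $v=\sup_\theta\sum_kl_{k,\theta}^2$, we have $\mathbb P(Z\ge\mathbb EZ+t)\le e^{-t^2/(4v)}$.

**(P2)** (Bandeira and van Handel, 2016, Corollary 3.12, applied to the symmetric dilation.) Let the $N\times T$ matrix $Z$ have independent symmetric entries, with variances at most $\sigma^2$ and magnitudes at most $\sigma_*$. Then $\mathbb P(\|Z\|\ge3\sigma\sqrt M+t)\le2Me^{-ct^2/\sigma_*^2}$. Consequently $\mathbb E\|Z\|\le C(\sigma\sqrt M+\sigma_*\sqrt{\log2M})$.

**(P3)** (Symmetrization and Ledoux and Talagrand, 1991, Theorem 4.12.) Let $z_k$ be independent random 1-Lipschitz functions with $z_k(0)=0$, and let $\varepsilon$ be a matrix of independent uniform signs. Over any bounded set of matrices $\Delta$,
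$$\mathbb E\sup\Big|\sum_k\{z_k(\Delta_k)-\mathbb Ez_k(\Delta_k)\}\Big|\le4\,\mathbb E\sup|\langle\varepsilon,\Delta\rangle|.$$

Because $\kappa\ge1$, the condition $\kappa\le c_*m$ with small $c_*$ lets us assume that $m$ is large.

*Proof of Lemma 1.* Call $(\Delta_\beta,\Delta_L)$ feasible if $\|L_0+\Delta_L\|_\infty\le\alpha$. For a feasible pair put

$$
\Delta=X\cdot\Delta_\beta+\Delta_L,\quad\mathcal H=\mathcal H(\Delta),\quad a=\sqrt M\|\Delta_L\|_*,\quad b=\sqrt{nM}\|\Delta_\beta\|_F.
$$

*Separation.* By (2.2), $n\Delta_{\beta,j}=\langle W_j,\Delta\rangle-\langle W_j,\Delta_L\rangle$, so $n|\Delta_{\beta,j}|\le K(\|\Delta\|_1+a)$. By Cauchy–Schwarz, $\|\Delta\|_1\le\sqrt{n\mathcal H}+\mathcal H$. Hence

$$
b\le C\sqrt{M\mathcal H}+C(\mathcal H+a)/\sqrt m.\tag{A.1}
$$

In each cell, either $|\Delta_{L,k}|\le2|(X\cdot\Delta_\beta)_k|$ or $|\Delta_{L,k}|/2\le|\Delta_k|\le3\alpha$. In the second case $\Delta_{L,k}^2\le12\alpha(\Delta_k^2\wedge|\Delta_k|)$. Therefore

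$$
\|\Delta_L\|_F^2\le12\alpha\mathcal H+Cb^2/M.\tag{A.2}
$$

*Minoration and the empirical process.* Let

$$
Q(\Delta)=\sum_kD_k\{\rho_u(Y_k-q_k-\Delta_k)-\rho_u(Y_k-q_k)\},
$$

and let $G_k$ be the distribution function of $Y_k$. By Assumption 2,

$$
\mathbb EQ(\Delta)=\frac12\sum_k\int_0^{\Delta_k}\{G_k(q_k+y)-u\}\,dy\ge\frac{\underline f}2\sum_k\int_0^{|\Delta_k|}(y\wedge\delta)\,dy\ge c\mathcal H.
$$

Fix $R>0$. On the set $\{a+b\le R\}$ we have $\|\Delta\|_F\le CR/\sqrt M$ and

$$
|\langle\varepsilon,\Delta\rangle|\le\frac{R\|\varepsilon\|}{\sqrt M}+\frac R{\sqrt{nM}}\Big(\sum_j\langle\varepsilon,X_j\rangle^2\Big)^{1/2}.
$$

By (P2) and (P3), the supremum of $\mathbb EQ-Q$ over this set has expectation at most $CR$. Apply (P1) with $v\le CR^2/M$. With probability at least $1-e^{-M}$, the supremum is at most $C_0R$, where $C_0$ depends only on $p$ and $K$. We work on this event and require $\lambda\ge4C_0$.

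*Localization.* Let $P^\perp Z$ be the matrix obtained by projecting the columns and rows of $Z$ off the column and row spaces of $L_0$, and let $PZ=Z-P^\perp Z$. Then $\|L_0+P^\perp Z\|_*=\|L_0\|_*+\|P^\perp Z\|_*$, $\operatorname{rank}PZ\le2\bar r$ and $\|PZ\|_F\le\|Z\|_F$. It follows that

$$
\|L_0+\Delta_L\|_*-\|L_0\|_*\ge\|\Delta_L\|_*-2\sqrt{2\bar r}\|\Delta_L\|_F.
$$

Consider a feasible pair with $a+b\le R$ at which the objective (2.3) is no larger than at the true parameter. The preceding bounds, followed by (A.2) and (A.1), give

$$
c\mathcal H+\lambda a\le C_0R+C\sqrt{\bar rM}\|\Delta_L\|_F\le C_0R+C\sqrt{\kappa M\mathcal H}+C\sqrt{\bar r/m}\,(\mathcal H+a).
$$

Use $C\sqrt{\kappa M\mathcal H}\le c\mathcal H/4+C'\kappa M$, and take $c_*$ small enough to absorb the last term. This yields

$$
\tfrac c2\mathcal H+\tfrac34\lambda a\le C_0R+C\kappa M.\tag{A.3}
$$

Take $R=C_1\kappa M$ with $C_1\ge1$. Then (A.3) and (A.1) imply

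$$
a+b\le R/3+C\sqrt{C_1}\,\kappa M+CR/\sqrt m,
$$

where $C$ does not depend on $C_1$. For large $C_1$ and $m$, the right side is strictly below $R$.

If the estimation error had $a+b\ge R$, convexity would give a pair of the kind just considered, on the segment from zero to that error, with $a+b=R$. This is impossible. So the estimation error satisfies (A.3), and $\mathcal H+a\le C\kappa M$. Now (A.1) gives $b\le C\sqrt\kappa M$, and (A.2) gives the last claim. □

*Proof of Lemma 2.* Condition on $\mathcal G$. For either value of $\omega_k$, the choice of $A$ ensures that $|g_k|\le\nu$ and $\mathbb E|g_k|\le A$, where the expectation is over $Y_k$.

*Bounds for the artificial variables.* Changing one entry of a matrix by $x$ changes $\Gamma$ by at most $2K|x|$. Since $\eta\nu\le A$,

$$
|Z_k(\nu,\xi)-Z_k(-\nu,\xi)|\le C\eta\nu\,Z_k(0,\xi).\tag{A.4}
$$

Let $S$ be $\Gamma$ evaluated at a vector in which some coordinates are fixed and the others are those of $\xi$. Then (P1) applies to $S$ with $v\le C\nu^2M\le C/\eta^2$. Thus $\mathbb P(\eta(S-\mathbb ES)\ge t)\le e^{-ct^2}$. Integrating this bound and using Jensen's inequality,

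$$
\mathbb Ee^{2\eta S}\le Ce^{2\eta\mathbb ES}\le C(\mathbb Ee^{\eta S})^2.\tag{A.5}
$$

Each $\xi_k$ has variance $A^2/h$, and $Mh\ge M^{2s/(2s+1)}\ge c\log2M$. Hence (P2) gives $\mathbb E\|W_j\circ\xi\|\le C\sqrt{M/h}$. Also $\mathbb E|\langle\xi,W_j\circ\bar X_l\rangle|\le C\sqrt{n/h}$. Therefore

$$
\mathbb E\Gamma(\xi)\le\sqrt M\sum_j\mathbb E\|W_j\circ\xi\|+m^{-1/2}\sum_{j,l}\mathbb E|\langle\xi,W_j\circ\bar X_l\rangle|\le CM/\sqrt h.\tag{A.6}
$$

*One step of the rule.* Put $\phi_k(x)=\mathbb E_\xi Z_k(x,\xi)$, $\Psi_k=\phi_k(g_k)$ and $\Psi_0=\mathbb Ee^{\eta\Gamma(\xi)}$. Then $\Psi_{n'}=e^{\eta\Gamma(g)}$. The function $\phi_k$ is convex. Define

$$
d_k=\phi_k(\nu)-\phi_k(-\nu),\qquad e_k=\phi_k(\nu)+\phi_k(-\nu)-2\phi_k(0)\ge0.
$$

Averaging over $\xi_k$ shows that $\Psi_{k-1}=\phi_k(0)+he_k/2\ge\phi_k(0)$. By convexity, $\phi_k$ lies below its chords on $[-\nu,0]$ and $[0,\nu]$. That is,

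$$
\phi_k(x)\le\phi_k(0)+\frac{|x|}{2\nu}e_k+\frac x{2\nu}d_k,\qquad|x|\le\nu.
$$

Let $\mathcal F_{k-1}$ contain the outcomes and simulation draws of the first $k-1$ steps. The outcome $Y_k$ is independent of $(\mathcal F_{k-1},\hat d_k)$, and $A/\nu=h$. Hence

$$
\mathbb E[\Psi_k\mid\mathcal F_{k-1},\hat d_k]\le\Psi_{k-1}+\frac{d_k(\omega_k\mu_k-1)}{2\nu}.\tag{A.7}
$$

We always have $|\omega_k\mu_k-1|\le A$. By (A.4), the last term of (A.7) is therefore at most $C\eta\Psi_{k-1}$.

If $\mu_k\ge\underline f/2$, more is true. Rule (3.2) then gives $\hat d_k(\omega_k\mu_k-1)\le0$, so the last term of (A.7) is at most $A|d_k-\hat d_k|/(2\nu)$. Since $\hat d_k$ averages $m^2$ independent unbiased draws, (A.4) and (A.5) give

$$
\mathbb E\big[|d_k-\hat d_k|\,\big|\,\mathcal F_{k-1}\big]\le C\eta\nu\,\phi_k(0)/m.
$$

*Conclusion.* We have shown that $\mathbb E[\Psi_k\mid\mathcal F_{k-1}]\le(1+C\eta/m)\Psi_{k-1}$, except at $n_0$ cells where the factor is $1+C\eta$. Those cells are determined by $\mathcal G$. Iterate, and bound $\Psi_0$ by (A.5) and (A.6):

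$$
\mathbb Ee^{\eta\Gamma(g)}\le\Psi_0\,e^{C\eta(M+n_0)}\le C\exp\{C\eta(M/\sqrt h+n_0)\}.
$$

Markov's inequality finishes the proof, because $\eta M/\sqrt h=\sqrt{Mh}$. □

## Appendix B Proof of Theorem 1

We first bound the error at one grid point, on the event of Lemma 1. That lemma gives (4.2) at this point, and also (4.1) if $s=0$.

Let $s>0$ and put

$$
r_m=\frac1{m\sqrt h}=\frac{h^s}{\sqrt m}=m^{-(4s+1)/(4s+2)}.
$$

Taylor's theorem and the moment conditions on $\mathcal K$ give

$$
|\mu_k-f_k(\hat q_k)|\le Ch^s.\tag{B.1}
$$

Since $\|X_l-\bar X_l\|_1\le\|X_l\|_F^2/\sqrt m$, Lemma 1 gives

$$
n^{-1}\|\hat\Delta-\bar\Delta\|_1\le C\sqrt\kappa/m,\qquad n^{-1}\|\hat\Delta\|_1\le C\sqrt{\kappa/m}.\tag{B.2}
$$

Let $\zeta_k=u-\mathbb 1\{Y_k\le\hat q_k\}+\hat f_k\bar\Delta_k$. Because $\omega_k\hat f_k=1+g_k$, equation (2.4) can be written as $\tilde\beta_j-\beta_{0,j}=I_1-I_2+I_3$, where

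$$
I_1=\hat\Delta_{\beta,j}-\frac2n\sum_{k\in\mathcal I}W_{j,k}\bar\Delta_k,\qquad I_2=\frac2n\langle g,W_j\circ\bar\Delta\rangle,\qquad I_3=\frac2n\sum_{k\in\mathcal I}W_{j,k}\omega_k\zeta_k.
$$

*Bound on $I_1$.* Let $\varepsilon_k=1-2D_k$, so that $2\cdot\mathbb 1\{k\in\mathcal I\}=1+\varepsilon_k$. By (2.2),

$$
I_1=-\frac1n\langle W_j,\hat\Delta_L\rangle-\frac1n\langle\varepsilon\circ W_j,\hat\Delta\rangle+\frac2n\sum_{k\in\mathcal I}W_{j,k}(\hat\Delta_k-\bar\Delta_k).
$$

By (P2) and Hoeffding's inequality, with probability at least $1-Ce^{-M}$ we have $\|\varepsilon\circ W_j\|\le C\sqrt M$ and $|\langle\varepsilon\circ W_j,X_l\rangle|\le C\sqrt{nM}$ for all $j,l$. On this event, by (B.2),

$$
|I_1|\le\frac Cn\Big(\sqrt M\|\hat\Delta_L\|_*+\sqrt{nM}\|\hat\Delta_\beta\|_F\Big)+\frac{C\sqrt\kappa}m\le\frac{C\kappa}m.
$$

*Bound on $I_2$.* If $|\hat\Delta_k|\le\delta$, then (B.1) gives $\mu_k\ge\underline f/2$ for large $m$. Hence $n_0\le C\mathcal H(\hat\Delta)\le C\kappa M$. By (3.1) and Lemma 2, with conditional probability at least $1-Cm^{-2}$,

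$$
|I_2|\le C\kappa\,\Gamma(g)/n\le C(\kappa r_m+\kappa^2/m).
$$

*Bound on $I_3$.* Let $\bar\zeta_k=\mathbb E[\zeta_k\mid\mathcal G]$. Since $G_k(q_k)=u$,

$$
\bar\zeta_k=\int_{q_k}^{\hat q_k}\{f_k(\hat q_k)-f_k(y)\}\,dy+\{\mu_k-f_k(\hat q_k)\}\hat\Delta_k+\mu_k(\bar\Delta_k-\hat\Delta_k).
$$

Put $s_1=s\wedge1$. The integral is at most $C(|\hat\Delta_k|^{1+s_1}\wedge|\hat\Delta_k|)$ in magnitude. By Jensen's inequality, the average of these minima over all cells is at most $(\mathcal H(\hat\Delta)/n)^{(1+s_1)/2}+\mathcal H(\hat\Delta)/n$. Together with (B.1) and (B.2), this gives

$$
\frac1n\sum_{k\in\mathcal I}|\bar\zeta_k|\le C\kappa\big(m^{-(1+s_1)/2}+r_m\big).
$$

Each $\omega_k$ is chosen before $Y_k$ is used. Given $\mathcal G$, the terms $W_{j,k}\omega_k(\zeta_k-\bar\zeta_k)$ are therefore martingale differences, bounded by the fixed numbers $C(1+|\bar\Delta_k|/h)$. By (3.1), $\|\bar\Delta\|_F\le C\kappa\sqrt M$. Azuma's inequality shows that, with conditional probability at least $1-2m^{-2}$, their contribution to $|I_3|$ is at most

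$$
\frac{C\sqrt{\log m}}n\Big(\sqrt n+\frac{\kappa\sqrt M}h\Big)\le Cr_m\Big(\sqrt{h\log m}+\kappa\sqrt{\frac{\log m}{mh}}\Big)\le C\kappa r_m.
$$

The three bounds give (4.1) at the grid point, since $r_m\vee m^{-(1+s_1)/2}=m^{-\gamma(s)}$. The total failure probability is at most $Cm^{-2}$.

*Uniformity.* A union bound covers the whole grid with probability at least $1-C/m$. It remains to compare levels $u<u'$ in $\mathcal U$ with $u'-u\le1/m\le\underline f\delta$. For $0\le y\le\delta$ we have $G_k(q_k(u)+y)\ge u+\underline fy$. Hence $\|q(u')-q(u)\|_\infty\le1/(\underline fm)$.

Put $x=\|\beta_0(u')-\beta_0(u)\|_F$ and $z=n^{-1/2}\|L_0(u')-L_0(u)\|_F$. Equation (2.1) gives $z\le C(1/m+x)$. Take the inner product of $q(u')-q(u)$ with each $W_j$. Since $L_0(u')-L_0(u)$ has rank at most $2\bar r$, this gives $x\le C/m+C\sqrt{\bar r/m}\,z$. For small $c_*$, the two inequalities imply $x+z\le C/m$. So (4.1) and (4.2) extend from the grid to $\mathcal U$. □

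## Appendix C Proof of Theorem 2

In this appendix, constants depend only on $s$, $\mathcal U$ and $u_0$.

Fix a smooth positive density $\varphi$, with distribution function $\Phi$, that has three properties: it is constant on $[-1,1]$, $\Phi(0)=u_0$, and every derivative of $\log\varphi$ of positive order is bounded. To construct one, take a smooth $V\ge0$ that vanishes on $[-1,1]$ and equals $|w|$ for $|w|\ge2$. Let $\varphi$ be proportional to $e^{-a_-V}$ on the negative half-line and to $e^{-a_+V}$ on the positive one, with a common normalizing constant. Then choose $a_\pm>0$ so that $\Phi(0)=u_0$.

**Lemma 3** (Four Densities). *For all small $\tau>0$ there are densities $p_{x,z}$, $x,z\in\{-1,1\}$, with averages $\bar p_x=(p_{x,1}+p_{x,-1})/2$, such that the following hold with constants independent of $\tau$.*

1. *The densities satisfy the upper bound and smoothness conditions of Assumption 2. Moreover, $c\varphi(y/\sigma_x)\le p_{x,z}(y)\le C\varphi(y/\sigma_x)$ for some $\sigma_x\in\{1,2\}$.*
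2. *The quantile function of $p_{x,z}$ has the form $a(u)+x\beta(u)+z\ell(u)$ on $(0,1)$.*
3. *$\int(p_{x,1}-p_{x,-1})^2/\bar p_x\le C\tau^2$.*
4. *Write the quantile function of $\bar p_x$ as $\bar a(u)+x\bar\beta(u)$, which is possible because $x$ takes two values. Then $\bar\beta(u_0)-\beta(u_0)\ge c\tau^{2\gamma(s)}$.*

*Proof for $s\ge1/2$.* Let $h=\tau^{2/(2s+1)}\ge\tau$, $\theta=h^s$ and $\sigma_x=(3+x)/2$. Take a smooth $\chi$ supported on $[-2,2]$ with $\chi(v)=v$ on $[-1,1]$. For small $\tau$, the map

$$
J_{x,z}(w)=\sigma_xw+z\{\tau+\theta h\chi(w/h)\}
$$

has derivative at least $1/2$. Let $p_{x,z}$ be the density of $J_{x,z}(Z)$ with $Z\sim\varphi$. Its quantile function is $J_{x,z}\circ\Phi^{-1}$. This proves part 2, with $\beta=\Phi^{-1}/2$ and hence $\beta(u_0)=0$.

Let $S(v)=\sigma_xv+z\theta\chi(v)$. Since $\varphi$ is constant on $[-2h,2h]$, a change of variables gives

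$$
p_{x,z}(y)=\frac1{\sigma_x}\varphi\Big(\frac{y-z\tau}{\sigma_x}\Big)+\varphi(0)\,\theta\,B\Big(\frac{y-z\tau}h\Big),\qquad B=\frac{-z\chi'}{\sigma_x(\sigma_x+z\theta\chi')}\circ S^{-1},
$$

where $\circ$ denotes composition here. The function $B$ is supported on $[-4,4]$, and each of its derivatives is bounded uniformly in small $\tau$. So the $j$-th derivative of the second term is $O(h^{s-j})$. Its derivative of order $\underline s$ has increments at most

$$
C\min\{h^{s-\underline s},\,h^{s-\underline s-1}|y-y'|\}\le C|y-y'|^{s-\underline s}.
$$

Because $\log\varphi$ is Lipschitz and $\theta\to0$, part 1 follows. The same formula gives

$$
|p_{x,1}(y)-p_{x,-1}(y)|\le C\tau\varphi(y/\sigma_x)+C\theta\,\mathbb 1\{|y|\le5h\}.
$$

This proves part 3, since $\theta^2h=\tau^2$.

Finally, $\tau\le h$ implies $J_{x,z}(-z\tau/\sigma_x)=-\theta\tau/\sigma_x$ for both values of $z$. At this point the distribution function of $\bar p_x$ equals $\{\Phi(\tau/\sigma_x)+\Phi(-\tau/\sigma_x)\}/2=u_0$. Thus $\bar\beta(u_0)=\theta\tau/4=\tau^{2\gamma(s)}/4$, which is part 4.

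*Proof for $0\le s<1/2$.* Let $\sigma_x=1$ and $\theta=c_1\tau^{1+s}$ for a small constant $c_1\le1/3$. Now take a smooth $\chi$ supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define

$$
\Phi_{-1}=\Phi,\qquad\Phi_1(y)=\Phi(y)+\varphi(0)\,\theta\,\chi(y)\cos(\pi y/\tau).
$$

The derivative of the added term is at most $Cc_1\tau^s\le\varphi(0)/2$ in magnitude, and its second derivative is $O(\tau^{s-1})$. Hence $\Phi_1$ is a distribution function whose density is comparable to $\varphi$ and, if $s>0$, uniformly $s$-Hölder. Let $p_{x,z}$ have distribution function $\Phi_x(y-z\tau)$. Its quantile function is $\Phi_x^{-1}(u)+z\tau$. Parts 1 and 2 follow.

A shift by either $\tau$ or $-\tau$ reverses the sign of the cosine:

$$
\Phi_1(y-z\tau)=\Phi(y-z\tau)-\varphi(0)\,\theta\,\chi(y-z\tau)\cos(\pi y/\tau).\tag{C.1}
$$

After differentiating, $z$ enters only through $\varphi$, $\chi$ and $\chi'$ evaluated at $y-z\tau$, with bounded coefficients. Thus $|p_{x,1}-p_{x,-1}|\le C\tau\varphi$, which gives part 3.

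By the intermediate value theorem, the equation $y=\theta\cos(\pi y/\tau)$ has a solution $y^*\in[\theta/2,\theta]$. Then $\Phi_1(-y^*)=u_0$, while (C.1) shows that the $u_0$-quantile of $\bar p_1$ is $y^*$. The $u_0$-quantiles of $\Phi_{-1}$ and $\bar p_{-1}$ are both zero. Therefore $\bar\beta(u_0)-\beta(u_0)=y^*\ge c_1\tau^{1+s}/2$, which is part 4. □

*The two hypotheses.* Set all slopes but the first to zero, and write $x_{it}=X_{1,it}$.

- For sign vectors $\Lambda\in\{-1,1\}^N$ and $F\in\{-1,1\}^T$, let $P_{\Lambda,F}$ give the $Y_{it}$ independent densities $p_{x_{it},\Lambda_iF_t}$. Then (2.1) holds at all $u$, with first slope $\beta(u)$ and $L_0(u)=a(u)\mathbf 1\mathbf 1'+\ell(u)\Lambda F'$.
- Let $\bar P$ give the $Y_{it}$ independent densities $\bar p_{x_{it}}$. Then (2.1) holds at all $u$, with first slope $\bar\beta(u)$ and $L_0(u)=\bar a(u)\mathbf 1\mathbf 1'$.

The upper envelope in part 1 of Lemma 3 keeps all quantiles with $u\in\mathcal U$ in a fixed compact set. The lower envelope bounds the densities away from zero near that set. So all these models satisfy Assumptions 1 and 2 with $\bar r=2$ and fixed constants.

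*Indistinguishability.* Let $P_*$ be the average of $P_{\Lambda,F}$ over uniform signs. Put $\vartheta_x=(p_{x,1}-p_{x,-1})/(2\bar p_x)$, so that

$$
\frac{dP_{\Lambda,F}}{d\bar P}=\prod_{i,t}\{1+\Lambda_iF_t\vartheta_{x_{it}}(Y_{it})\}.
$$

Under $\bar p_x$, the function $\vartheta_x$ has mean zero and variance $v_x\le C\tau^2$. Choose $\tau=c_2n^{-1/4}$ with $c_2$ so small that $v_x\le\epsilon:=1/(2\sqrt n)$. For independent uniform signs $e_i$ and $e_t'$,

$$
\int\Big(\frac{dP_*}{d\bar P}\Big)^2d\bar P=\mathbb E\prod_{i,t}(1+v_{x_{it}}e_ie_t')\le\mathbb E\prod_{i,t}(1+\epsilon e_ie_t')\le\mathbb E\exp\Big(\epsilon\sum_ie_i\sum_te_t'\Big).
$$

The first inequality holds because every monomial in the signs has nonnegative expectation. Let $Z$ be an independent standard normal variable. Using $\cosh w\le e^{w^2/2}$ twice, the last expression is at most

$$
\mathbb E\exp\Big(\frac{\epsilon^2N}2\Big(\sum_te_t'\Big)^2\Big)=\mathbb E\exp\Big(\epsilon\sqrt NZ\sum_te_t'\Big)\le\mathbb Ee^{\epsilon^2nZ^2/2}=\sqrt{4/3}.
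$$

The total variation distance between $P_*$ and $\bar P$ is therefore at most $\frac12(\sqrt{4/3}-1)^{1/2}<1/5$. So the two error probabilities of any test between them sum to at least $4/5$.

Consider the test that selects whichever of $\beta(u_0)$ and $\bar\beta(u_0)$ is closer to $\check\beta_1$. Under $\bar P$ or under some $P_{\Lambda,F}$, it errs with probability at least $2/5$. When it errs, the estimation error is at least half the gap in part 4 of Lemma 3, and hence at least $cn^{-\gamma(s)/2}$. □

## References

Alquier, Pierre, Vincent Cottet, and Guillaume Lecué. 2019. "Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions." *The Annals of Statistics*, 47(4): 2117–2144.

Ando, Tomohiro, and Jushan Bai. 2020. "Quantile co-movement in financial markets: A panel quantile model with unobserved heterogeneity." *Journal of the American Statistical Association*, 115(529): 266–279.

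Arellano, Manuel, Ayden Higgins, and Martin Weidner. 2026. "Quantile methods in large panels with fixed effects." *arXiv:2610.38665.*

Armstrong, Timothy B., Martin Weidner, and Andrei Zeleneev. 2022. "Robust estimation and inference in panels with interactive fixed effects." *arXiv:2210.06639.*

Bandeira, Afonso S., and Ramon van Handel. 2016. "Sharp nonasymptotic bounds on the norm of random matrices with independent entries." *The Annals of Probability*, 44(4): 2479–2506.

Belloni, Alexandre, Mingli Chen, Oscar Hernan Madrid Padilla, and Zixuan Wang. 2023. "High-dimensional latent panel quantile regression with an application to asset pricing." *The Annals of Statistics*, 51(1): 96–121.

Blackwell, David. 1956. "An analog of the minimax theorem for vector payoffs." *Pacific Journal of Mathematics*, 6(1): 1–8.

Cesa-Bianchi, Nicolò, and Ohad Shamir. 2011. "Efficient transductive online learning via randomized rounding." *arXiv:1106.2429.*

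Chiang, Harold D., Antonio F. Galvao, Chia-Min Wei, and Wei Biao Wu. 2026. "Two-way fixed-effects panel quantile regression." *arXiv:2611.35144.*

Deshpande, Yash, Lester Mackey, Vasilis Syrgkanis, and Matt Taddy. 2018. "Accurate inference for adaptive linear models." *Proceedings of the 35th International Conference on Machine Learning.*

Dwivedi, Raaz, Ohad N. Feldheim, Ori Gurel-Gurevich, and Aaditya Ramdas. 2019. "The power of online thinning in reducing discrepancy." *Probability Theory and Related Fields*, 174: 103–131.

Elsener, Andreas, and Sara van de Geer. 2018. "Robust low-rank matrix estimation." *The Annals of Statistics*, 46(6B): 3481–3509.

Feng, Junlong. 2019. "Regularized quantile regression with interactive fixed effects." *arXiv:1911.00166*, version of November 27, 2019.

Feng, Junlong. 2021. "Regularized quantile regression with interactive fixed effects." *arXiv:1911.00166*, version of March 17, 2021.

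Ledoux, Michel, and Michel Talagrand. 1991. *Probability in Banach Spaces.* Springer.

Rakhlin, Alexander, Ohad Shamir, and Karthik Sridharan. 2012. "Relax and localize: From value to algorithms." *arXiv:1204.0870.*

Robins, James, Eric Tchetgen Tchetgen, Lingling Li, and Aad van der Vaart. 2009. "Semiparametric minimax rates." *Electronic Journal of Statistics*, 3: 1305–1321.

Tao, Terence. 2012. *Topics in Random Matrix Theory.* American Mathematical Society.

Wainwright, Martin J. 2019. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press.

Wang, Yiren, Liangjun Su, and Yichong Zhang. 2022. "Low-rank panel quantile regression: Estimation and inference." *arXiv:2210.11062.*

Zeleneev, Andrei, and Weisheng Zhang. 2026. "Tractable estimation of nonlinear panels with interactive fixed effects." *arXiv:2511.15427.*

Zhu, Yinchu. 2019. "How well can we learn large factor models without assuming strong factors?" *arXiv:1910.10382.*
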